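# The Minimax Regret of Learning to Make Markets under Hawkes Order Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market maker who faces self-exciting order flow must learn its excitation kernel while trading. We determine the cost of doing so, up to constant factors, in the Hawkes market-making model of Acero, Plank and Zhang. The kernel is bounded and nonparametric, and the baseline and the exponential fill rate are also unknown. If the flow persists across $N$ trading sessions and the kernel is completely monotone with a power-law envelope $x^{-1-\alpha}$, the minimax regret is $\Theta(\log^3N)$. This rate is attained by quotes that read the past through $O(\log^2N)$ exponential filters. Under the envelope alone, the minimax regret is $\Theta(N^{1/(2+2\alpha)})$. If the flow restarts in every session, it is $\Theta(\log N)$ for both classes, although a general kernel cannot be recovered in $L^2$ at any uniform rate. The lower bounds hold for every learning algorithm, model-free or not.

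## 1 Introduction

A market maker chooses quotes to balance spread income against inventory risk [4]. The right balance depends on how much order flow is about to arrive. Hawkes processes describe how past orders predict future ones, and fitted kernels decay like a power of the lag [14]. The quantity that has to be learned is therefore a whole function with a long tail.

Acero, Plank and Zhang [2] address this with the Hawkes-Structured Network (HSN), a policy that reads the order flow through trainable exponential filters. Their theorem bounds the loss from approximating a *known* completely monotone kernel by the square root of its $L^2$ error. It does not bound the cost of learning an unknown kernel, or say how much the exponential structure reduces that cost. They also leave open how learning to trade is related to recovering the Hawkes process statistically.

**Our work.** We answer these questions at the level of minimax rates.

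- We find the minimax regret for two kernel classes and two regimes of order flow, with no logarithmic gaps (Theorem 1). For persistent flow, complete monotonicity lowers the regret from a power of $N$ to $\log^3N$. For restarting flow, it does not change the rate.
- We identify what has to be estimated. Regret is at most quadratic in the error of the *integrated* kernel (Proposition 1). For persistent flow, the minimax regret has the order of the cumulative minimax risk for a low-pass filtered kernel (Theorem 2).
- We construct learners that attain these rates (Section 4). For persistent flow with a completely monotone kernel, both the fitted statistics and the policy use only $O(\log^2N)$ exponential filters.

## 2 Related Work

**Regret in market making and continuous-time control.** Cao, Šiška, Szpruch and Treetanthiploet [11] prove an $O(\log^2t)$ bound for learning the fill rate in an ergodic model with Poisson arrivals. Neuman and Zhang [20] learn a nonparametric price-impact kernel, with polynomial regret upper bounds. Combining a quadratic performance gap with periodic refitting is an established method [6, 11], and we follow it. For Hawkes control, Jusselin [16] takes the forward intensity curve as the state when the kernel is known, and [2, 10] train policies on exponential filters without learning guarantees. To our knowledge, minimax regret rates were not known for market making with an unknown Hawkes kernel.

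**Approximation and prediction with long memory.** Mixtures of exponentials can be compressed into polylogarithmically many filters [7, 15]. Song [22] shows that order $\log^2(1/\varepsilon)$ linear states are necessary and sufficient to forecast a known power-law target. The cubic logarithm in Theorem 1 has an analogue in the metric entropy of Laplace transforms [12]. Aggarwal [3] determines log-loss regret for envelope classes in a logistic prediction model. These results concern approximation and prediction. In our problem the loss is a trading loss, which is insensitive to rapid oscillations of the kernel.

**Statistical tools.** We use the Nelson–Aalen estimator [1], the fact that integrated quantities admit root-$n$ estimators [8], and the Wiener–Hopf identification of a kernel from its covariance [5]. Our lower bounds adapt the van Trees method [13], which was applied to dynamic pricing in [17]. The hard completely monotone instances use the Mellin diagonalization of the Laplace transform [19].

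## 3 Main Theoretical Results

### 3.1 Repeated market making with unknown order flow

Trading takes place in sessions $(nT,(n+1)T]$, $n=0,\dots,N-1$, each modeled as in [2]. Buy and sell market orders form independent counting processes $M^+$ and $M^-$. We identify the sides $c\in\{+,-\}$ with $\pm1$. The midprice $S$ is an independent scaled Brownian motion plus $\epsilon^+M^+-\epsilon^-M^-$, where $\epsilon^\pm\ge0$.

The market maker starts each session with no cash and no inventory. At the start, and after each market order, she chooses spreads $\delta^\pm\in[\underline\delta,\bar\delta]$, where $0<\underline\delta<\bar\delta$. An order on side $c$ trades with her with probability $e^{-k\delta^c}$, at price $S_{t-}+c\delta^c$. The trade changes her inventory $Q$ by $-c$. With time measured from the start of the session, her reward is
$$\text{terminal cash}+Q_T(S_T-\kappa Q_T)-\gamma\int_0^TQ_t^2\,dt,\qquad \kappa>0,\ \gamma\ge0 .$$

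The fill rate $k\in[k_0,k_1]\subset(0,\infty)$ is unknown. So are the kernels $g^\pm$. For fixed $A,\alpha>0$ and $\rho\in(0,1)$, they belong to one of the classes
$$\mathcal G=\{g:\ 0\le g(x)\le A(1+x)^{-1-\alpha},\ \|g\|_1\le\rho\},$$
$$\mathcal G_{\rm cm}=\Big\{g\in\mathcal G:\ g(x)=\int_0^\infty e^{-\beta x}\vartheta(d\beta)\text{ for some measure }\vartheta\ge0\Big\}.$$
Kernels in $\mathcal G$ are only assumed measurable. For suitable constants, $\mathcal G_{\rm cm}$ contains the subcritical exponential mixtures and shifted power laws of [2].

Fix $0<m_0<m_1$. We consider two regimes.

- **Restarting flow.** As in [2], the flows of different sessions are independent and identically distributed. Their intensities are $\lambda^c_t=\lambda^c_0(t)+\int_{(0,t)}g^c(t-s)\,dM^c_s$. The baselines $\lambda_0^c:[0,T]\to[m_0,m_1]$ are unknown measurable functions.
- **Persistent flow.** One Hawkes process per side runs through all sessions, with unknown mean rate $m^c\in[m_0,m_1]$:
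$$\lambda^c_t=m^c+\int_{(0,t)}g^c(t-s)\,(dM^c_s-m^c\,ds).\tag{1}$$
This is the stationary Hawkes equation with the orders before time $0$ replaced by their mean rate.

In both regimes the intensities are at least $\mu:=m_0(1-\rho)$.

A *learner* is any measurable, possibly randomized, rule for choosing spreads from past orders, fills and prices. It knows the regime, the class and the fixed constants. Its regret $\operatorname{Reg}_N$ is the largest expected total reward achievable with known parameters, minus its own expected total reward. The minimax regret is
$$\operatorname{Reg}^*_N=\inf_{\text{learners}}\ \sup_{\text{parameters}}\operatorname{Reg}_N .$$

The lower bounds require that the optimal ask near the end of a session is not forced to a boundary:
$$\underline\delta<1/k_*+\kappa+\epsilon^+<\bar\delta\quad\text{for some }k_*\in[k_0,k_1].\tag{2}$$
For the parameters used in the experiments of [2], this reads $0.005<0.101<0.3$.

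Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed constants above and on any moment order involved.

### 3.2 Minimax regret

#### 3.2.1 Trading with a wrong model

Given the past, a session is described by a triple $(\xi,g,k)$. Here $\xi^c:[0,T]\to[\mu,\infty)$ is the *forward curve*, the intensity that applies if no further order arrives. For two such models, put
$$\Phi^c(v)=\int_v^T(\xi^c-\xi'^c),\qquad F^c(x)=\int_0^x(g^c-g'^c),$$
and let $|\Phi|$ and $|F|$ denote sums of absolute values over the two sides.

**Proposition 1.** *Suppose that all forward curves are bounded by $W\ge1$ and all kernels lie in $\mathcal G$. In the model $(\xi,g,k)$, the optimal policy of $(\xi',g',k')$ has regret at most*
$$CW^C\Big(|\Phi(0)|^2+\int_0^T|\Phi|^2+\int_0^T|F|^2+|k-k'|^2\Big).$$

#### 3.2.2 The cost of learning

**Theorem 1.** *Assume (2). For all sufficiently large $N$, the order of $\operatorname{Reg}_N^*$ is as follows.*

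| | $\mathcal G_{\rm cm}$ | $\mathcal G$ |
|---|---|---|
| Restarting flow | $\log N$ | $\log N$ |
| Persistent flow | $\log^3N$ | $N^{1/(2+2\alpha)}$ |

*The upper bounds need neither (2) nor knowledge of $N$. For persistent flow, the lower bounds hold even if $g^-$ is the only unknown.*

#### 3.2.3 Comparison with kernel recovery

Extend functions on $(0,\infty)$ by zero, let $\mathrm e(x)=e^{-x}1_{x>0}$, and let $\mathscr F$ be the Fourier transform. Define
$$\|f\|_*^2=\|\mathrm e*f\|_2^2=\frac1{2\pi}\int\frac{|\mathscr Ff(\omega)|^2}{1+\omega^2}\,d\omega .$$
This is the norm dual to that of $H^1(\mathbb R)$.

**Theorem 2.** *Consider estimators of a kernel from the flow on $[0,t]$.*

*(a) For persistent flow and large $t$, the minimax value of $\mathbb E\|\hat g-g\|_*^2$ has order $t^{-1}\log^2t$ over $\mathcal G_{\rm cm}$, and order $t^{-1+1/(2+2\alpha)}$ over $\mathcal G$.*

*(b) In both regimes, the minimax value of $\mathbb E\|\hat g-g\|^2_{L^2[0,T]}$ over $\mathcal G$ is bounded below by a positive constant independent of $t$.*

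#### 3.2.4 Insights for policy design

Summing the rates in Theorem 2(a) over sessions gives the second row of Theorem 1. In this minimax sense, learning to trade in persistent flow is exactly as hard as recovering $\mathrm e*g$. By part (b), it can be much easier than recovering $g$.

The exponential structure behind HSN improves the rate only when memory outlasts a session. The improvement is then large. For the empirical value $\alpha\approx0.15$ of [14], the regret falls from about $N^{0.43}$ to $\log^3N$.

## 4 Design of the Learners

Each learner fits a model and plays its optimal policy. The two sides are fitted separately, so we drop the index $c$. Minimizations over functions at time $t$ are carried out to within $1/t$ over a fixed countable dense set, which makes the estimates measurable.

**Fill rate.** Let $\chi_j$ indicate whether the $j$th order was filled, and let $\delta_j$ be the spread it faced. Choose $\hat k\in[k_0,k_1]$ to minimize $|\sum_j(\chi_j-e^{-\hat k\delta_j})|$.

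### 4.1 Restarting flow

The learner refits after every session. Suppose that $n$ sessions have been observed, and let $\tau_1^i,\tau_2^i$ be the first two arrival times in session $i$ (infinite if absent).

Choose an admissible $\hat\lambda_0$ for which $\exp(-\int_0^\cdot\hat\lambda_0)$ is closest in supremum norm to the empirical survival function of the $\tau_1^i$. Put
$$Y_i(x)=1\{\tau_1^i+x\le\tau_2^i\wedge T\},\qquad I_i(x)=1\{\tau_2^i\le(\tau_1^i+x)\wedge T\},\qquad Y=\sum_iY_i,$$
$$\tilde G(x)=\sum_i\int_0^x\frac{dI_i(y)-Y_i(y)\hat\lambda_0(\tau^i_1+y)\,dy}{Y(y)}\qquad(0/0=0).$$
Choose $\hat g$ in the class so that $\int_0^\cdot\hat g$ is closest to $\tilde G$ in $L^2[0,T]$.

### 4.2 Persistent flow

The learner refits at the times $t=2^jT$, $j\ge0$. It uses that fit in the sessions that start in $[2t,4t)$.

For a kernel $g$, let $r=\sum_{j\ge1}g^{*j}$ and
$$h_g(x)=r(x)+\int_0^\infty r(y)r(x+y)\,dy,\qquad x>0 .$$
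The stationary covariance density is $mh_g$. With $\bar m=M_t/t$, its empirical counterpart acts on a test function $\psi$ by
$$\hat C(\psi)=\frac1t\iint_{0<s<u\le t}\psi(u-s)\,(dM_s-\bar m\,ds)(dM_u-\bar m\,du).$$
Choose an admissible pair $(\hat m,\hat g)$ to minimize
$$(\hat m-\bar m)^2+\int\big(\hat C(\psi)-\hat m\langle h_{\hat g},\psi\rangle\big)^2\,\nu_t(d\psi).\tag{3}$$
Here $\nu_t$ is a measure of total mass $d_t$ on test functions, chosen according to the class.

- For $\mathcal G$, let $d_t=t^{1/(2+2\alpha)}$. Use $\psi_y(x)=e^{x-y}1_{0<x<y}$, with Lebesgue measure on $y\in[0,d_t]$.
- For $\mathcal G_{\rm cm}$, let $J=\lceil\log_2(2+t)\rceil$ and $\beta_j=2^{(j-1/2)/J}$ for $-J^2<j\le J^2$. Use counting measure on an $H^1(0,\infty)$-orthonormal basis of the span of $e^{-x}$ and the $e^{-\beta_jx}$. Thus $d_t=2J^2+1$.

**Exponential filters.** For $\mathcal G_{\rm cm}$, the fitted kernel is then compressed by Gauss quadrature, as in [7]. On each interval $[2^j,2^{j+1})$ with $-J\le j<J$, replace its measure $\vartheta$ by the $J$-point Gauss rule, unless it already consists of at most $J$ atoms there. Discard the remaining mass.

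Gauss rules underestimate integrals of functions with nonnegative even derivatives. The new kernel is therefore pointwise smaller and still lies in $\mathcal G_{\rm cm}$. It is a positive mixture of at most $2J^2$ exponentials. Its optimal policy depends on the order flow only through the corresponding filters $\sum_{\tau_i\le u}e^{-\beta(u-\tau_i)}$. These are the HSN features of [2], without buffer truncation.

## 5 Proofs of the Regret Bounds

Primes refer to a second model, and dots denote derivatives.

### 5.1 One session

The state at a decision time is $(t,q,\xi)$. An order on side $c$ at time $u$ turns $\xi$ into $\xi^{u,c}$, by adding $g^c(\cdot-u)$ to $\xi^c$.

Let $W\ge1$ bound $|q|$ and the forward curves of all models under comparison. Write $\tau_0=t$, and let $\tau_1<\tau_2<\cdots$ be the later arrivals in the session. Then $W_u=W+(1+A)\#\{i\ge1:\tau_i\le u\}$ is such a bound at time $u$.

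The total intensity is at most $2W_{u-}$. Gronwall's lemma therefore gives $\mathbb E[W_v^j\mid\mathcal F_\sigma]\lesssim W_\sigma^j$ for stopping times $\sigma\le v\le T$. Conditioning at each arrival and then compensating gives, for deterministic $\psi\ge0$,
$$\mathbb E\Big[W_T^j\sum_{i\ge1}\psi(\tau_i)\Big]\lesssim W^{j+1}\!\int_t^T\!\psi,\qquad \mathbb E\Big[W_T^j\sum_{1\le i<l}\psi(\tau_i,\tau_l)\Big]\lesssim W^{j+2}\!\iint_{t<u<v<T}\!\psi .\tag{4}$$

An order on side $c$ with fill indicator $\chi$ changes marked-to-market wealth by $c\epsilon^cq+\chi(\delta^c-\epsilon^c)$. The Brownian contribution has mean zero. Dynamic programming over successive arrivals shows that the value, net of current wealth, is $V(t,q,\xi)=\max_\delta y_\delta(t)$, where
$$-\dot y_\delta=-\gamma q^2+\sum_c\xi^c\,(U^c-y_\delta),\qquad y_\delta(T)=-\kappa q^2,\tag{5}$$
$$U^c(u)=c\epsilon^cq+V(u,q,\xi^{u,c})+e^{-k\delta^c}\big(\delta^c+D^c(u)\big),$$
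$$D^c(u)=V(u,q-c,\xi^{u,c})-V(u,q,\xi^{u,c})-\epsilon^c .$$
The moment bounds give $|V|+|U^c|+|y_\delta|\lesssim W^2$ and $|\dot y_\delta|\lesssim W^3$. In particular, $V$ is $CW^3$-Lipschitz in $t$.

Put $P(u)=\exp(-\int_t^u(\xi^++\xi^-))$ and
$$w^c=\int_t^TP\xi^c\gtrsim\frac{T-t}W,\qquad z^c=\frac1{w^c}\int_t^TP\xi^cD^c,\qquad x^c=\frac1k-z^c .$$
Up to a term independent of $\delta$, we have $y_\delta(t)=\sum_cw^ce^{-k\delta^c}(\delta^c+z^c)$. Hence the optimal spread $\delta_*^c$ is the projection of $x^c$ onto $[\underline\delta,\bar\delta]$, and
$$V-y_\delta(t)=\sum_cw^c\int_{\delta^c_*}^{\delta^c}ke^{-kx}(x-x^c)\,dx\gtrsim\sum_cw^c(\delta^c-\delta_*^c)^2 .\tag{6}$$
If $\delta^c$ is the projection of another number $x'^c$, the range of integration is empty or lies between $x^c$ and $x'^c$. The gap is then at most $C\sum_cw^c(x^c-x'^c)^2$.

By telescoping, the regret of any policy in a session is the expected sum of these gaps over its decision times. Quotes do not affect the order flow, so $\operatorname{Reg}_N$ is the sum of the session regrets.

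**Lemma 1.** *The map $u\mapsto V(u,q,\xi^{u,c})$ is $CW^3$-Lipschitz. Moreover, for two models,*
$$|V(t,q,\xi)-V'(t,q,\xi')|\lesssim W^4\Big(|\Phi(t)|+\int_t^T|\Phi|+\int_0^{T-t}|F|+(T-t)|k-k'|\Big).\tag{7}$$

*Proof.* We prove both claims in one induction. Let $V_j$ be the value when all rewards stop after $j$ further orders, with $V_0=0$. These values satisfy (5) with $V_{j-1}$ inside $U^c$. They obey the same bounds as $V$ and converge to $V$.

Let $K\ge1$. Suppose that, for all $i<j$ and all models, $u\mapsto V_i(u,q,\xi^{u,c})$ is Lipschitz with derivative at most $Ke^{K(T-u)}W^3$ in absolute value.

Subtracting the equations (5) for the two models gives
$$y_\delta(t)-y'_\delta(t)=\sum_c\int_t^TP\big[\xi^c(U^c-U'^c)+(\xi^c-\xi'^c)(U'^c-y'_\delta)\big].\tag{8}$$
The difference $|U^c-U'^c|$ is at most $CW^2|k-k'|$ plus the larger value of $|V_{j-1}-V'_{j-1}|$ at the two successor states. Integration by parts bounds the second term of (8) by
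$$CW^2|\Phi(t)|+CW^3\int_t^TP(u)\,Ke^{K(T-u)}|\Phi(u)|\,du .$$
After the arrivals up to time $u$, the function $\Phi^c$ has become
$$\Phi^c_u(v)=\Phi^c(v)+\sum_{t<\tau_i\le u,\ \text{side }c}\big(F^c(T-\tau_i)-F^c(v-\tau_i)\big).\tag{9}$$
Iterating over the arrivals yields, with a constant independent of $j$ and $K$,
$$|V_j-V_j'|\lesssim\mathbb E\Big[W_T^2\sum_{i\ge0}|\Phi_{\tau_i}(\tau_i)|+W_T^2\sum_{i\ge1}|k-k'|+W_T^3\int_t^TKe^{K(T-u)}|\Phi_u(u)|\,du\Big].\tag{10}$$

Now let $u<u'$. Apply (10) at time $u'$ to the curves $\xi^{u,c}$ and $\xi^{u',c}$, with the same kernels and fill rate. Here $F=0$ and $|\Phi|\le A(u'-u)$. Together with the Lipschitz bound in time, this gives
$$|V_j(u,q,\xi^{u,c})-V_j(u',q,\xi^{u',c})|\le C_1e^{K(T-u')}W^3(u'-u),$$
where $C_1$ is independent of $j$ and $K$. Taking $K=\max(C_1,1)$ closes the induction.

Letting $j\to\infty$ proves the first claim. Inserting (9) into (10) and using (4) proves (7). ∎

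*Proof of Proposition 1.* Consider a decision at time $t$. Put $s=T-t$ and
$$\mathcal E^2=|\Phi(t)|^2+\int_t^T|\Phi|^2+\int_0^T|F|^2+|k-k'|^2 .$$
Since $\int_t^TP'\xi'^c(D'^c-z'^c)=0$,
$$w^c(z^c-z'^c)=\int_t^TP\xi^c(D^c-D'^c)+\int_t^T(P\xi^c-P'\xi'^c)(D'^c-z'^c).\tag{11}$$
By (7) and (9), $|D^c-D'^c|(u)\lesssim W^4(|\Phi(u)|+|F(T-u)|+\mathcal E)$. The first integral is therefore $O(W^5\sqrt s\,\mathcal E)$.

For the second integral, write $P\xi^c-P'\xi'^c=P(\xi^c-\xi'^c)+(P-P')\xi'^c$, and note that $|P-P'|(u)\le|\Phi(t)|+|\Phi(u)|$. By Lemma 1, $D'^c-z'^c$ is $CW^3$-Lipschitz and bounded by $CW^3s$. Integrating the part containing $\xi^c-\xi'^c$ by parts shows that this integral is also $O(W^5\sqrt s\,\mathcal E)$.

Since $s/W\lesssim w^c\le1$, the gap at this decision is $O(W^{11}\mathcal E^2)$.

Now start at $t=0$. At the decision time $\tau_l$, the function $\Phi$ is replaced by (9), so
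$$\mathcal E^2\lesssim|\Phi(\tau_l)|^2+W_T^2\Big(\int_0^T(|\Phi|^2+|F|^2)+|k-k'|^2\Big)+W_T\sum_{1\le i\le l}\big(|F(T-\tau_i)|^2+|F(\tau_l-\tau_i)|^2\big).$$
Sum over the at most $W_T$ decisions and apply (4), using $F(0)=0$. ∎

The next lemma drives all the lower bounds. More sell orders make a short position cheaper to cover, so they lower the optimal ask.

**Lemma 2.** *Assume (2) and let $B\ge1$. There are $s_0\in(0,T]$ and $C_B$ with the following property. Take two models that agree on side $+$ and have $k=k'=k_*$. Take a state with $q=0$, $W\le B$ and $T-t\in[s_0/2,s_0]$. For $\zeta\ge0$, put*
$$\eta=\sup_{[t,T]}|\xi^--\xi'^--\zeta|+\sup_{[0,T]}|g^--g'^-| .$$
*Then $\delta'^+_*-\delta^+_*\ge\zeta/C_B-C_B\eta$.*

*Proof.* Put $s=T-t$. Implicit constants here may depend on $B$, but not on $s$.

At every state reachable with at most two orders, Lemma 1 gives $V-V'=O(s(\zeta+\eta))$. At such a state with inventory $q$, both models satisfy
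$$V=-\kappa q^2+O(s),\qquad y_\delta=-\kappa q^2+O(s),\qquad z^c=\kappa(2cq-1)-\epsilon^c+O(s).$$

Let $H(z)=\max_\delta e^{-k\delta}(\delta+z)$ and $\Psi(q)=-\epsilon^-q+H(-\kappa(2q+1)-\epsilon^-)$. Consider the state $(u,q,\xi^{u,+})$ with $q\in\{0,-1\}$. There, $V-V'$ lies between the two values of (8) obtained by taking $\delta$ optimal for either model. For both choices, $U'^--y'_\delta=\Psi(q)+O(s)$. Hence
$$V-V'=\Psi(q)(T-u)\zeta+O(s^2\zeta+s\eta).$$
Also,
$$\Psi(-1)-\Psi(0)=\epsilon^-+H(\kappa-\epsilon^-)-H(-\kappa-\epsilon^-)\ge2\kappa e^{-k\bar\delta}>0 .$$

Now divide (11), with $c=+$, by $w^+$. The mean of $T-u$ under the density $P\xi^+/w^+$ is at least $s/C$. The second term is $O(s^2(\zeta+\eta))$, because $\xi^+=\xi'^+$. Thus
$$z^+-z'^+\ge s\zeta/C-C(s^2\zeta+s\eta).$$
For small $s_0$, the term $Cs^2\zeta$ is absorbed. By (2), both optimal asks are then interior, so $\delta'^+_*-\delta_*^+=z^+-z'^+$. ∎

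### 5.2 Upper bound for restarting flow

We first treat the fill rate, in either regime. Let $n_t$ be the number of orders up to time $t\ge T$. Since $\underline\delta>0$, the definition of $\hat k$ gives
$$n_t|\hat k-k|\lesssim\Big|\sum_{j\le n_t}(\chi_j-e^{-k\delta_j})\Big| .$$
By Burkholder's inequality, the right side has $L^4$ norm $O(\|n_t\|_{L^2}^{1/2})=O(\sqrt t)$. Also, $n_t$ dominates a Poisson variable of mean $\mu t$. Hence
$$\|\hat k-k\|_{L^4}\lesssim t^{-1/2}.\tag{12}$$

Now suppose that $n$ restarting sessions have been observed. Let $\varepsilon_0=\sup_u|\int_0^u(\hat\lambda_0-\lambda_0)|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\varepsilon_0\|_{L^4}\lesssim n^{-1/2}$.

The variable $Y(x)$ is binomial with success probability at least $(T-x)/C$. Therefore
$$\mathbb E\frac{n+1}{Y(x)+1}\lesssim\frac1{T-x}.\tag{13}$$
Given the first arrival times, $I_i$ has intensity $Y_i(x)(\lambda_0(\tau_1^i+x)+g(x))$. So $\tilde G(x)-\int_0^xg$ is a sum of three terms.

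The first is a martingale. By (13), its variance is $O\big(n^{-1}\log\frac T{T-x}\big)$.

The second is $-\int_0^xg\,1_{Y=0}$. The length of $\{Y=0\}$ exceeds $y$ with probability at most $e^{-ny/C}$. This term therefore has second moment $O(n^{-2})$.

The third is $\sum_i\int_0^{x\wedge L_i}(\lambda_0-\hat\lambda_0)(\tau_1^i+y)\,Y(y)^{-1}dy$, where $L_i=\sup\{y:Y_i(y)=1\}$ and empty sessions are omitted. Since $1/Y$ is nondecreasing, the second mean value theorem bounds it by
$$2\varepsilon_0\sum_i\frac1{Y(x\wedge L_i)}\le2\varepsilon_0\Big(2+\log\frac{n+1}{Y(x)+1}\Big).$$
Here we used that $Y\ge j$ at the $j$th largest $L_i$. By Cauchy–Schwarz and (13), the second moment is $O(n^{-1}(T-x)^{-1/2})$.

All three bounds are integrable in $x$. The fitted kernel therefore satisfies $\mathbb E\int_0^T|F|^2\lesssim1/n$. By Proposition 1, the next session has regret $O(1/n)$. Summing gives $O(\log N)$. ∎

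### 5.3 Upper bounds for persistent flow

**Moment estimates.** Fix a side, and put $Z_t=M_t-\int_0^t\lambda$ and $\tilde M_t=M_t-mt$. The inequality $g^{*j}(x)\le j\rho^{j-1}\sup_{y\ge x/j}g(y)$ gives
$$r(x)+h_g(x)\lesssim(1+x)^{-1-\alpha}.$$
For a function $\psi$ on $(0,\infty)$, write $\psi^\sharp=\psi+\psi*r$. Solving (1) gives, pathwise,
$$\lambda_u-m=\int_{(0,u)}r(u-s)\,dZ_s,\qquad X_\psi(u):=\int_{(0,u)}\psi(u-s)\,d\tilde M_s=\int_{(0,u)}\psi^\sharp(u-s)\,dZ_s .\tag{14}$$
In particular, $\mathbb E\lambda_u=m$ and $\mathbb EX_\psi(u)^2=m\int_0^u(\psi^\sharp)^2$.

For predictable $H$ and $q\ge2$, we use the standard inequality [18]
$$\mathbb E\Big|\int H\,dZ\Big|^q\lesssim\mathbb E\Big(\int H^2\lambda\,ds\Big)^{q/2}+\mathbb E\int|H|^q\lambda\,ds .$$
Applied to (14) with $q=2,4,8,\dots$, it shows that every moment of $\lambda_u$ is bounded uniformly in $u$. Write $\|\cdot\|_{2,\infty}=\|\cdot\|_2+\|\cdot\|_\infty$. The inequalities of Hölder and Minkowski then give
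$$\Big\|\int H\,dZ\Big\|_{L^q}\lesssim\big\|s\mapsto\|H_s\|_{L^{2q}}\big\|_{2,\infty},\qquad\|X_\psi(u)\|_{L^q}\lesssim\|\psi\|_{2,\infty}.\tag{15}$$

The observable process
$$\Lambda_u=1+m_1+\sum_c\int_{(0,u]}A(1+u-s)^{-1-\alpha}\,dM_s^c$$
bounds the forward curves of every admissible model at time $u$. For a stopping time $\sigma\le u$, we have $\mathbb E[\lambda_u\mid\mathcal F_\sigma]\le\Lambda_\sigma/(1-\rho)$. The conditional form of the same induction gives
$$\mathbb E[\lambda_u^j+\Lambda_u^j\mid\mathcal F_\sigma]\lesssim\Lambda_\sigma^j .$$
Consequently, (4) holds on intervals of any length with $\Lambda$ in place of $W$.

For an $\mathcal F_t$-measurable function $H$ and $a\ge t$, it follows that
$$\mathbb E\Big[\Lambda_a^j\Big(\int_t^aH\,dZ\Big)^2\,\Big|\,\mathcal F_t\Big]\lesssim\Lambda_t^{j+2}\|H\|_2^2 .\tag{16}$$
To see this, split $H$ according to whether $|H|\le\|H\|_2$. For the small part, use Cauchy–Schwarz and the conditional fourth-moment inequality. The large part has $L^1$ norm at most $\|H\|_2$. For it, bound $|dZ|$ by $dM+\lambda\,ds$ and use (4) and the conditional moments of $\lambda$.

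**Lemma 3.** *If $\|\psi\|_{2,\infty}\le2$ and $t\ge T$, then*
$$\|\bar m-m\|_{L^8}+\|\hat C(\psi)-m\langle h_g,\psi\rangle\|_{L^4}\lesssim t^{-1/2}.$$

*Proof.* The bound for $\bar m$ follows from (15). Replacing $\bar m$ by $m$ changes $t\hat C(\psi)$ by at most
$$|\bar m-m|\,\Big|\int_0^t\varphi\,d\tilde M\Big|+Ct^{3/2}(\bar m-m)^2,\qquad\varphi(s)=\int_0^s\psi+\int_0^{t-s}\psi .$$
Since $|\varphi|\lesssim\sqrt t$, this change is $O(\sqrt t)$ in $L^4$.

After the replacement, the double integral equals $\int_0^tX_\psi\,dZ+\int_0^tX_\psi(\lambda-m)\,du$. The first term is $O(\sqrt t)$ in $L^4$. By (14), the second equals
$$\iint_{s\ne s'}K(s,s')\,dZ_s\,dZ_{s'}+\int_0^tK(s,s)\,dM_s,\qquad K(s,s')=\int_{s\vee s'}^t\psi^\sharp(u-s)r(u-s')\,du .$$
By Young's inequality, $|K(s,s')|\le\bar K(s-s')$ for a function with $\|\bar K\|_{2,\infty}\lesssim1$. Two applications of (15) show that the off-diagonal part is $O(\sqrt t)$ in $L^4$. So is $\int_0^tK(s,s)\,d\tilde M_s$.

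What remains is
$$m\int_0^tK(s,s)\,ds=mt\int_0^\infty\psi^\sharp(x)r(x)(1-x/t)_+\,dx=mt\langle\psi^\sharp,r\rangle+O(\sqrt t),$$
where we used $r(x)\lesssim1/x$. Finally, $\langle\psi^\sharp,r\rangle=\langle\psi,h_g\rangle$. ∎

**Lemma 4.** *For $g,g'\in\mathcal G$, we have $\|g-g'\|_*\lesssim\|h_g-h_{g'}\|_*$.*

*Proof.* Let $\mathfrak a$ be the unit mass at $0$ minus $g$, and define $\mathfrak a'$ likewise. Inverses refer to convolution, and a check denotes reflection. Put $f=g-g'$ and $H(x)=(h_g-h_{g'})(|x|)$. Then
$$H=\mathfrak a^{-1}*\check{\mathfrak a}^{-1}-(\mathfrak a')^{-1}*(\check{\mathfrak a}')^{-1},$$
and therefore
$$\mathfrak a'*\check{\mathfrak a}*H=f*\mathfrak a^{-1}+\check f*(\check{\mathfrak a}')^{-1}.$$
The two terms on the right are supported on opposite half-lines. Write $\mathfrak a'*\check{\mathfrak a}$ as the unit mass plus a function $b$, so that $\|b\|_1+\|b\|_2\lesssim1$. With $\Pi$ denoting restriction to $(0,\infty)$,
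$$f=\mathfrak a*\big(\Pi H+\Pi(b*H)\big).$$
For $x>0$, we have $(\mathrm e*\Pi y)(x)=(\mathrm e*y)(x)-e^{-x}(\mathrm e*y)(0)$. Hence $\|\Pi(b*H)\|_*\le(\|b\|_1+\|b\|_2)\|H\|_*$. The norm is invariant under reflection, so $\|H\|_*\le2\|\Pi H\|_*$. The claim follows. ∎

**Lemma 5.** *Let $h=mh_g-m'h_{g'}$ for two admissible pairs in either class. With the corresponding $\nu_t$,*
$$\|h\|_*^2\lesssim\int\langle h,\psi\rangle^2\,\nu_t(d\psi)+d_t/t .$$

*Proof.* For $\mathcal G$, we have $\|h\|_*^2=\int_0^\infty\langle h,\psi_y\rangle^2dy$. The range $y>d_t$ contributes $O(d_t^{-1-2\alpha})=O(d_t/t)$.

For $\mathcal G_{\rm cm}$, we first show that $h_g$ is completely monotone. The Laplace transform of $r$ is $\mathcal Lg/(1-\mathcal Lg)$, where $\mathcal Lg(z)=\int(z+\beta)^{-1}\vartheta(d\beta)$. It is holomorphic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. These properties characterize Stieltjes functions [21, Chapter 7]. It also vanishes at $+\infty$. Thus $r$ is completely monotone, and so is $h_g$.

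Write $h_g(x)=\int e^{-\beta x}\varpi(d\beta)$. Then $\int(1+\beta^{-1})\,d\varpi=h_g(0+)+\|h_g\|_1\lesssim1$. Let $E$ be the span of the $e^{-\beta_jx}$. The Müntz distance formula [9] states that
$$\operatorname{dist}_{L^2}(e^{-\beta x},E)=(2\beta)^{-1/2}\prod_j\Big|\frac{\beta-\beta_j}{\beta+\beta_j}\Big| .$$
For $\beta\in[2^{-J},2^J]$, at least $J$ factors are at most $1/3$. Outside this range, $\beta^{-1/2}\le2^{-J/2}(1+\beta^{-1})$. Integrating against $\varpi$, and doing the same for $g'$, gives $h_0\in E$ with $\|h-h_0\|_2\lesssim t^{-1/2}$.

No $\beta_j$ equals $1$. Hence the decaying solution of $\varphi-\ddot\varphi=h_0$, $\dot\varphi(0)=0$, lies in the test space. It satisfies $\langle h_0,\psi\rangle=\langle\varphi,\psi\rangle_{H^1}$ for all $\psi\in H^1(0,\infty)$. Therefore
$$\|h_0\|_*^2\le\|\varphi\|_{H^1}^2=\int\langle h_0,\psi\rangle^2\,\nu_t(d\psi).$$
Both quadratic forms in the lemma are bounded by the squared $L^2$ norm, so we may pass from $h_0$ to $h$. ∎

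**Accuracy of the fit.** Let $\mathrm{err}$ be the sum of $|\hat k-k|$ and, over both sides, $|\hat m-m|+\|\hat g-g\|_*$. By Lemma 3, the criterion (3) at the true parameters has $L^2$ norm $O(d_t/t)$. Lemmas 4 and 5 and the bound (12) then give
$$\|\mathrm{err}\|_{L^4}^2\lesssim d_t/t .\tag{17}$$

Compression preserves (17). Indeed, for $\beta\in[b,2b]$, the Taylor polynomial of $e^{-\beta x}$ of degree $2J-1$ about $\beta=3b/2$ has error at most
$$\frac{(bx/2)^{2J}}{(2J)!}e^{-bx}\le2^{-J}e^{-bx/4}.$$
Since $\int(1+\beta^{-1})\,d\vartheta\le A+\rho$, the Gauss rules change the kernel by $O(2^{-J})$ in $L^2$. The discarded mass contributes $O(2^{-J/2})$.

**Regret between refits.** Consider a session starting at $a\in[2t,4t)$, and put $f=g-\hat g$. At time $u\in[a,a+T]$, the true and fitted forward curves differ by
$$(m-\hat m)\Big(1-\int_0^u\hat g\Big)-m\int_0^{u-a}f+\int_0^af(u-s)\,d\tilde M_s .\tag{18}$$
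The indicator of an interval of length at most $T$ has Fourier transform $O((1+\omega^2)^{-1/2})$. Hence $\|F\|_{L^2[0,T]}\lesssim\mathrm{err}$. For each $v\in[0,T]$, it also follows that
$$\Phi(v)=X_\psi(a)+O(\mathrm{err}),\qquad\psi(x)=\int_v^Tf(x+y)\,dy,\qquad\|\psi^\sharp\|_2\lesssim\mathrm{err}.$$

Split the martingale integral for $X_\psi(a)$ at time $t$. The later part is controlled by (16). The earlier part is
$$\Upsilon(a)=\int_0^t\psi^\sharp(a-s)\,dZ_s .$$
It involves the data used to choose $\psi$, so we bound it uniformly over the possible fits.

Both $\psi^\sharp$ and its derivative are $O((1+x)^{-1-\alpha})$. Only lags in $[t,4t]$ occur in $\Upsilon(a)$. After multiplying by a cutoff, we may replace $\psi^\sharp$ by a function whose squared $H^1(\mathbb R)$ norm is $O(t^{-1-2\alpha})$.

Put $\Xi(\omega)=(1+\omega^2)^{-1/8}\int_0^te^{-i\omega s}dZ_s$. Poisson summation and Cauchy–Schwarz give, for the sum over session starts,
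$$\sum_a\Upsilon(a)^2\lesssim\int(1+\omega^2)^{3/4}|\mathscr F\Upsilon|^2\,d\omega\lesssim t^{-1-2\alpha}\sup_\omega|\Xi(\omega)|^2 .$$
For $q>4$, Hölder's inequality and (15) give
$$\mathbb E\sup|\Xi|^q\le q\int\mathbb E\big[|\Xi|^{q-1}|\dot\Xi|\big]\,d\omega\lesssim t^{q/2+1}.$$
Taking $q=5+1/\alpha$ yields $\|\sum_a\Upsilon(a)^2\|_{L^2}\lesssim1$, uniformly in $v$.

Apply Proposition 1 with $W=\Lambda_a$, and condition on $\mathcal F_t$. By (16) and (17), the total regret of these sessions is at most
$$Ct\,\mathbb E[\Lambda_t^C\,\mathrm{err}^2]+C\sup_v\mathbb E\Big[\Lambda_t^C\sum_a\Upsilon(a)^2\Big]\lesssim d_t .$$
The first two sessions cost $O(1)$. Summing over $t=2^jT\le NT$ gives $O(\log^3N)$ for $\mathcal G_{\rm cm}$ and $O(N^{1/(2+2\alpha)})$ for $\mathcal G$. ∎

### 5.4 Lower bounds

The next lemma shows that each slowly varying direction in the kernel class costs order $1/a$ in the session starting at time $a$. We set $k=k_*$ and fix all parameters except $g^-$.

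**Lemma 6.** *Assume (2) and persistent flow. There is $\eta_0\in(0,1/2]$ with the following property. Let $f_1,\dots,f_d\in H^1(0,\infty)$ be orthonormal in $L^2$, let $b>0$ and $R\ge1$, and suppose that:*

1. *$g_\theta=g_0+\sum_i\theta_if_i$ belongs to the class for every $\theta\in[-b,b]^d$;*
2. *$\|\dot f\|_2\le\eta_0\|f\|_2$ for every $f$ in the span of the $f_i$;*
3. *$\sum_i\|f_i^\sharp1_{(R,\infty)}\|_{2,\infty}^2\le1/8$, where $\sharp$ is formed with any $g_\theta$.*

*Give $\theta$ the prior density $p(\theta)=\prod_ib^{-1}\cos^2(\pi\theta_i/2b)$. In any session starting at a time $a\ge\max(dR,b^{-2})$, every learner has prior-averaged regret $\gtrsim d/a$.*

*Proof.* **Step 1: a decision that reveals the error.** Let $X(u)=(X_{f_i}(u))_{i\le d}$, computed on side $-$. This vector equals $\nabla_\theta\lambda_u^-$. As a function of the observed flow, it does not depend on $\theta$. Put $v=X(a)$.

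We have $\|f_i\|_\infty^2\le2\eta_0\le1$, so (15) gives $\mathbb E|v|^4\lesssim d^2$. The identity $f_i=f_i^\sharp-g_\theta*f_i^\sharp$ gives $\|f_i^\sharp\|_2\ge1/2$. With condition 3, this yields $\mathbb E|v|^2\ge m_0d/8$. We can therefore fix $B$, independent of $d$, $a$ and $\eta_0$, such that
$$\mathbb E\big[|v|^21_{\Lambda_a\le B}\big]\gtrsim d .$$

Take $s_0$ from Lemma 2 with the bound $B+A$. Let $\sigma$ be the first arrival after $a$, capped at $a+T$. Let $\mathcal A$ be the event that $\Lambda_a\le B$, that $a+T-\sigma\in[s_0/2,s_0]$, and that the order at $\sigma$ is on side $-$ and is not filled.

On $\{\Lambda_a\le B\}$, we have $\mathbb P(\mathcal A\mid\mathcal F_a)\gtrsim1$ for every $\theta$ and every learner, because $\underline\delta>0$. Let $\delta$ be the learner's ask spread at $\sigma$, and let $\delta_\theta$ be the optimal one. By (6), the session regret is $\gtrsim\mathbb E[1_{\mathcal A}(\delta-\delta_\theta)^2]$.

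**Step 2: the optimal ask moves in direction $v$.** On $\mathcal A$, the derivative in $\theta_i$ of the forward curve after time $\sigma$ is
$$\int_0^af_i(u-s)\,d\tilde M_s-m\int_0^{u-a}f_i+f_i(u-\sigma).$$
Its distance from $v_i$, plus $\|f_i\|_\infty$, is at most
$$\Omega_i=\int_0^T\big|X_{\dot f_i(\cdot+y)}(a)\big|\,dy+C\|f_i\|_\infty .$$
By (14), $\mathbb E\Omega_i^2\lesssim\eta_0$.

The bound obtained from (11) shows that $\theta\mapsto\delta_\theta$ is Lipschitz for each observation in $\mathcal A$. Apply Lemma 2 to $\theta+hv$ and $\theta$, with $\zeta=h|v|^2$, and let $h\downarrow0$. For almost every $\theta$, we obtain
$$-v\cdot\nabla\delta_\theta\ge|v|^2/C-C|v||\Omega| .$$
Hence, once $\eta_0$ is small enough,
$$-\mathbb E[1_{\mathcal A}\,v\cdot\nabla\delta_\theta]\ge d/C-C\sqrt{\eta_0}\,d\gtrsim d .\tag{19}$$

**Step 3: integration by parts.** Generate the fills by independent uniform variables. These variables, the Brownian motion and the learner's random seed have a law that does not depend on $\theta$. The gradient of the joint log-density of $\theta$ and the flow up to $\sigma$ is
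$$\mathcal S=\nabla\log p(\theta)+\int_0^\sigma\frac{X(u)}{\lambda_u^-}\,dZ^-_u .$$
Fix the flow and the auxiliary variables. Then $\mathcal A$, $\delta$ and $v$ do not depend on $\theta$, and $p$ vanishes on the boundary of the cube. Integration by parts in $\theta$ gives
$$\mathbb E[1_{\mathcal A}(\delta-\delta_\theta)\,v\cdot\mathcal S]=\mathbb E[1_{\mathcal A}\,v\cdot\nabla\delta_\theta].\tag{20}$$

**Step 4: the size of $v\cdot\mathcal S$.** Fix $\theta$. Split the martingale integrals at time $a-R$, writing $v=v_0+v_1$ and $\mathcal S=\mathcal S_0+\mathcal S_1$. The earlier part $\mathcal S_0$ includes $\nabla\log p$. By (15) and condition 3,
$$\|v_0\|_{L^4}^2\lesssim1,\qquad\|\mathcal S_0\|_{L^4}^2\lesssim|\nabla\log p|^2+da,\qquad\|\mathcal S_1\|_{L^4}^2\lesssim dR .$$
Orthonormality and the conditional isometry give
$$\mathbb E_\theta[(v_1\cdot\mathcal S_0)^2\mid\mathcal F_{a-R}]\lesssim\Lambda_{a-R}|\mathcal S_0|^2 .$$
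Since $v\cdot\mathcal S=v_0\cdot\mathcal S_0+v_1\cdot\mathcal S_0+v\cdot\mathcal S_1$, we obtain
$$\mathbb E_\theta(v\cdot\mathcal S)^2\lesssim|\nabla\log p|^2+da+d^2R .$$
The prior mean of $|\nabla\log p|^2$ is $\pi^2d/b^2$. Thus $\mathbb E(v\cdot\mathcal S)^2\lesssim da$.

By (19), (20) and Cauchy–Schwarz, $\mathbb E[1_{\mathcal A}(\delta-\delta_\theta)^2]\gtrsim d^2/(da)$. ∎

*Proof of the lower bounds in Theorem 1.* Let $g_0(x)=A_0(1+x)^{-1-\alpha}$, with $A_0>0$ small enough that $2g_0\in\mathcal G$.

**Persistent flow over $\mathcal G_{\rm cm}$.** Let $L$ be a large integer and let $d=L^2$. Let $\varphi$ range over the span of the functions
$$\sin\big(\pi j(y-6L)/L\big)\,1_{[6L,7L]}(y),\qquad1\le j\le L^2 .$$
Then $\|\dot\varphi\|_2\le\pi L\|\varphi\|_2$. Define
$$f(x)=\int\varphi(y)\,e^{-y/2}\exp(-e^{-y}x)\,dy .$$
The function $w\mapsto e^{w/2}f(e^w)$ has the same $L^2$ norm as $f$. It is the convolution of $\varphi$ with $\exp(w/2-e^w)$. The Fourier transform of the latter has squared modulus
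$$|\Gamma(\tfrac12+i\omega)|^2=\pi/\cosh(\pi\omega)\in[e^{-\pi|\omega|},\pi].$$
Plancherel's theorem and Jensen's inequality give
$$\|f\|_2^2\ge\|\varphi\|_2^2\exp\big(-\pi\|\dot\varphi\|_2/\|\varphi\|_2\big)\ge e^{-10L}\|\varphi\|_2^2 .$$
The functions $f$ thus form a space of dimension $d$. The derivative $\dot f$ corresponds to $-e^{-y}\varphi$. Hence $\|\dot f\|_2\le\sqrt\pi e^{-L}\|f\|_2$, which gives condition 2.

Choose an orthonormal basis $f_1,\dots,f_d$ of this space. The corresponding $\varphi_i$ satisfy $\|\varphi_i\|_\infty\le e^{6L}$ for large $L$. In the variable $y=-\log\beta$, the mixing density of $g_0$ is $\gtrsim e^{-7(1+\alpha)L}$ on $[6L,7L]$. That of $f_i$ is at most $e^{3L}$ in absolute value.

Take $b=e^{-(11+7\alpha)L}$. The perturbation then changes the mixing density of $g_0$ by a relative amount $O(L^2e^{-L})$. This gives condition 1, and also $|f_i|\le g_0/b$. It follows that $|f_i^\sharp(x)|\lesssim b^{-1}(1+x)^{-1-\alpha}$, so condition 3 holds with $R=b^{-3}$.

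Finally, let $L$ be a sufficiently small multiple of $\log N$, rounded down, so that $\max(dR,b^{-2})\le\sqrt N$. Apply Lemma 6, with the same prior, to all sessions starting in $[\sqrt N,NT)$. The total regret is $\gtrsim L^2\log N\asymp\log^3N$.

**Persistent flow over $\mathcal G$.** Take a smooth $\varphi$ supported in $(0,1)$ with $\|\varphi\|_2=1$. Put $\ell=\|\dot\varphi\|_2/\eta_0$ and
$$f_i(x)=\ell^{-1/2}\varphi(x/\ell-i+1),\qquad1\le i\le d .$$
The supports are disjoint, so condition 2 holds. Condition 1 holds with $b=d^{-1-\alpha}/C$. With $R=2\ell d$, the sum in condition 3 is $O(dR^{-1-2\alpha})$, which tends to zero as $d\to\infty$.

Let $d$ be a sufficiently small multiple of $N^{1/(2+2\alpha)}$, rounded down. Then $\max(dR,b^{-2})\le NT/2$. The second half of the sessions contributes regret $\gtrsim d$.

**Restarting flow.** Take $g^\pm=0$ and $k=k_*$, and fix $\lambda_0^+$. Let $\lambda_0^-$ be a constant $\theta$, with a squared-cosine prior on $[m_0,m_1]$.

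In session $n$, define $\mathcal A$ as above, omitting the condition on $\Lambda_a$, and take $v=1$. Lemma 2 with $\eta=0$ gives $-\mathbb E[1_{\mathcal A}\partial_\theta\delta_\theta]\gtrsim1$. The score has second moment $O(n+1)$. By (20) and (6), the session regret is $\gtrsim1/(n+1)$. Summing completes the proof of Theorem 1. ∎

*Proof of Theorem 2.* The upper bounds in (a) follow from (17).

For the lower bounds, use the two families above with $N=\lfloor t/T\rfloor$ and any fixed $\eta_0\le1/2$. The Fisher information for each $\theta_i$ is $O(t)$, and $b^{-2}\le t$. The van Trees inequality [13] bounds the Bayes risk for $\theta_i$ below by the reciprocal of the sum of the data and prior informations. Hence $\mathbb E|\hat\theta-\theta|^2\gtrsim d/t$ for every estimator.

For $f$ in the span of the $f_i$, test against the even extension of $f$ and use condition 2. This gives $\|f\|_*\ge\|f\|_2/2$. Projecting any kernel estimator onto $g_0+\operatorname{span}(f_i)$ in the norm $\|\cdot\|_*$ now proves (a).

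For (b), take the kernels $A_1(1+\mathsf r_j)1_{[0,T]}$, where the $\mathsf r_j$ are the Rademacher functions on $[0,T]$ and $A_1>0$ is small. These infinitely many kernels lie in $\mathcal G$ and are at the same positive $L^2$ distance from each other. The Kullback–Leibler divergence between any two of the resulting laws on $[0,t]$ is at most $\mu^{-1}\mathbb E\int_0^t(\lambda-\lambda')^2\lesssim t$. Fano's inequality, applied to arbitrarily many of them, proves (b). ∎

## 6 Conclusion

The cost of learning to make markets under Hawkes order flow depends on whether memory extends beyond a trading session. If it does not, an arbitrary bounded kernel costs no more in rate than one unknown scalar. If it does, the regret has the order of the cumulative risk of estimating a low-pass filtered kernel. For completely monotone kernels, that estimation problem has about $\log^2N$ effective parameters, which gives regret of order $\log^3N$.

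The upper bounds are statistical. They assume that the fitting and control problems can be solved, and they do not show that policy-gradient training of HSN attains these rates. The lower bounds do apply to such training. Singular kernels, nonparametric fill curves, cross-excitation between assets and the exact leading constants are not covered here.
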